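# HYBRID CONSENSUS ADMM WITH REFRESHED MULTIPLIERS: LINEAR RATES SET BY DISSIMILARITY INSTEAD OF SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linear rate of hybrid consensus ADMM (H-CADMM) degrades with the Lipschitz constant $L$ of the local gradients, even when all agents have the same Hessian. We remove $L$ from the rate by letting the fusion centers refresh the multipliers. The local costs are convex and differentiable, apart from a shared convex term that may be nonsmooth. Only their average is $\sigma$-strongly convex, and only their deviations from the average have $\beta$-Lipschitz gradients, with $\beta\ge\sigma$. On any connected hypergraph with spectral gap $\gamma$, restarted H-CADMM then reaches accuracy $\epsilon$ in $O(\frac{\beta}{\sigma\sqrt\gamma}\log\frac1\epsilon)$ communication rounds. An accelerated variant needs $O(\sqrt{\beta/(\sigma\gamma)}\log\frac1\epsilon)$ rounds, with $O(1+\log(\beta/\sigma))$ vectors per message. This round count matches the known worst-case lower bound with no extra logarithmic factor. Both methods use exact local minimization and known $\sigma,\beta,\gamma$.

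***Index Terms***— Decentralized Optimization, ADMM, Hypergraphs, Function Similarity, Communication Complexity

## 1. INTRODUCTION

In distributed learning, agents minimize the average of their private costs, and communication is often the main expense. Ma, Nikolakopoulos and Giannakis [1] proposed H-CADMM, in which agents communicate through several local *fusion centers* (FCs). Extending the analysis in [4], their main theorem asserts Q-linear convergence when the local costs are $\sigma$-strongly convex with $L$-Lipschitz gradients.

Their longer paper [2] gives the contraction factor $1/(1+\delta)$ with $\delta^{-2}=(L/\sigma)\kappa_G(1+2\kappa_G)$, where $\kappa_G$ is a condition number of the hypergraph. Related bounds appear in [3, 5]. Outside the ADMM family, the optimal count $O(\sqrt{L/(\sigma\gamma)}\log\frac1\epsilon)$ is known for smooth costs [6, 7] and for a shared nonsmooth term [8].

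Agents with similar data can do better, because the Lipschitz constant $\beta$ of their gradient *differences* can be far below $L$ [9]. With a global FC, the optimal count is $\Theta(\sqrt{\beta/\sigma}\log\frac1\epsilon)$ [10, 11, 12]. Without one, the worst-case lower bound is $\Omega(\sqrt{\beta/(\sigma\gamma)}\log\frac1\epsilon)$ [13]. The closest works, [13] and [14], attain it only up to logarithmic factors. They require Lipschitz gradients, and their round counts grow without bound with $L$.

### 1.1. Motivation & Contributions

Gradient tracking compares gradients taken at slightly different points, and $L$ amplifies the mismatch. In H-CADMM, however, all members of an FC receive *exactly the same point*. If they compare gradients there, the common part of their costs cancels. This suggests a question: *can the fusion centers eliminate $L$ from the convergence rate?* We show that they can.

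- **Theorem 1** keeps the H-CADMM iteration and adds periodic restarts with refreshed multipliers. It gives Q-linear convergence per restart, assuming convex local costs, a strongly convex average, and Lipschitz gradient differences.
- **Theorem 2** adds momentum and computes multipliers in advance, at predicted iterates. Under the same assumptions it needs $O(\sqrt{\beta/(\sigma\gamma)}\log\frac1\epsilon)$ rounds. Messages carry $2+\lceil\frac14\log_2(\beta/\sigma)\rceil$ vectors, or two if the costs differ by quadratics.

The assumptions of [1] are the special case $\beta=L$. To our knowledge, Theorem 2 is the first to match the lower bound of [13] in rounds without logarithmic losses. Both theorems concern modified algorithms, and Proposition 1 shows that a modification is necessary.

**Notation.** Decision variables lie in a real Hilbert space $\mathcal X$, such as $\mathbb R^n$, with inner product $x\cdot y$ and norm $|x|$. Bold vectors stack one element per agent, and matrices act on the agent index. We write $\langle\mathbf x,\mathbf y\rangle=\frac1N\sum_ix_i\cdot y_i$, with norm $\|\cdot\|$, and $\|\mathbf x\|_{\mathbf P}^2=\langle\mathbf x,\mathbf P\mathbf x\rangle$. A point of $\mathcal X$ is identified with $N$ copies of itself. The mean of $\mathbf x$ is $\bar x$, and $\mathbf x_\perp=\mathbf x-\bar x$.

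## 2. PRELIMINARIES

There are $N\ge2$ agents, and each FC is a hyperedge containing its members. Agent $i$ holds $\varphi_i=f_i+r$. The goal is to minimize
$$F=\bar f+r,\qquad \bar f=\tfrac1N\textstyle\sum_if_i .$$
Define the *gradient offsets* $a_i(x)=\nabla\bar f(x)-\nabla f_i(x)$. Their stack $\mathbf a(x)$ has zero mean.

**Assumption 1.** The hypergraph is connected.

**Assumption 2.** Each $f_i$ is convex and differentiable on $\mathcal X$, the function $r$ is closed, proper and convex, and $F$ is $\sigma$-strongly convex with $\sigma>0$.

**Assumption 3.** There are constants $\hat\beta\ge\beta\ge\sigma$ such that, for all $x,y$ and $i$,
$$\|\mathbf a(x)-\mathbf a(y)\|\le\beta|x-y|,\qquad |a_i(x)-a_i(y)|\le\hat\beta|x-y| .$$

The bounds quoted so far take $\beta=\hat\beta$. Allowing two constants also covers the mean-square similarity used in [12, 14]. Under the assumptions of [1] one may take $\beta=\hat\beta=L$, since each $\nabla f_i-\frac L2 I$ is $\frac L2$-Lipschitz.

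Let $x^\star$ minimize $F$, and put $F^\star=F(x^\star)$ and $\boldsymbol\alpha^\star=\mathbf a(x^\star)$. Since $-\nabla\bar f(x^\star)\in\partial r(x^\star)$, we have $-\alpha_i^\star\in\partial\varphi_i(x^\star)$.

### 2.1. Hybrid consensus ADMM

Give the link between agent $i$ and FC $j$ a weight $w_{ij}>0$, as in [3], and set $w_{ij}=0$ if there is no link. Let $\mathbf C=(w_{ij})$, and let $\mathbf D$ and $\mathbf E$ be the diagonal matrices of its row and column sums. FC $j$ computes $z_j(\mathbf x)=\sum_iw_{ij}x_i/E_{jj}$. Put
$$\mathbf W=\mathbf C\mathbf E^{-1}\mathbf C^\top,\qquad \boldsymbol\Lambda=\mathbf D-\mathbf W .$$
Because $\sum_iw_{ij}(u_i-z_j(\mathbf u))=0$ for each $j$,
$$\langle\mathbf x,\boldsymbol\Lambda\mathbf u\rangle=\frac1N\sum_{i,j}w_{ij}\,x_i\cdot(u_i-z_j(\mathbf u)),\qquad \|\mathbf u\|^2_{\boldsymbol\Lambda}=\frac1N\sum_{i,j}w_{ij}|u_i-z_j(\mathbf u)|^2. \tag{1}$$
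Thus $\boldsymbol\Lambda\succeq0$, and its kernel consists of the consensus vectors. Let $\gamma$ be its smallest positive eigenvalue and $\boldsymbol\Lambda^\dagger$ its pseudoinverse.

With penalty $c>0$ and zero-mean $\boldsymbol\alpha^0$, H-CADMM is
$$\mathbf x^{k+1}=(\partial\varphi+c\mathbf D)^{-1}(c\mathbf W\mathbf x^k-\boldsymbol\alpha^k),\qquad \boldsymbol\alpha^{k+1}=\boldsymbol\alpha^k+c\boldsymbol\Lambda\mathbf x^{k+1}, \tag{2}$$
where $\partial\varphi$ acts as $\partial\varphi_i$ at agent $i$. In one *round*, agents send messages to their FCs and receive the weighted averages. Each iteration of (2) takes one round.

Unit weights give the algorithm of [1]. Except in Lemma 1 and Proposition 1, we normalize the weights so that $\mathbf D=\mathbf I$. For example, each agent can use the reciprocal of its degree. Then $0\preceq\mathbf W\preceq\mathbf I$ and $0<\gamma\le1$.

### 2.2. Two basic inequalities

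Write $\varphi(\mathbf x)=\frac1N\sum_i\varphi_i(x_i)$. Bounding each $f_i$ below by its tangent at $\bar x$, and applying Jensen's inequality to $r$, gives
$$F(\bar x)\le\varphi(\mathbf x)+\langle\mathbf a(\bar x),\mathbf x_\perp\rangle. \tag{3}$$
The second inequality is the standard descent property of ADMM [4, 15].

**Lemma 1.** *Fix $x^\circ\in\mathcal X$ and a zero-mean $\boldsymbol\alpha^\circ$, and set*
$$V^k=c\|\mathbf x^k-x^\circ\|_{\mathbf W}^2+c^{-1}\|\boldsymbol\alpha^k-\boldsymbol\alpha^\circ\|^2_{\boldsymbol\Lambda^\dagger}.$$
*The subgradient $\mathbf g^{k+1}\in\partial\varphi(\mathbf x^{k+1})$ selected by (2) satisfies*
$$V^{k+1}+2\langle\mathbf g^{k+1}+\boldsymbol\alpha^\circ,\mathbf x^{k+1}-x^\circ\rangle\le V^k .$$

*Proof.* By (2), $\mathbf g^{k+1}=-\boldsymbol\alpha^{k+1}-c\mathbf W(\mathbf x^{k+1}-\mathbf x^k)$ and $c\,\mathbf x_\perp^{k+1}=\boldsymbol\Lambda^\dagger(\boldsymbol\alpha^{k+1}-\boldsymbol\alpha^k)$. Hence the negative of the inner product equals
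$$c^{-1}\langle\boldsymbol\alpha^{k+1}-\boldsymbol\alpha^\circ,\boldsymbol\Lambda^\dagger(\boldsymbol\alpha^{k+1}-\boldsymbol\alpha^k)\rangle+c\langle\mathbf x^{k+1}-x^\circ,\mathbf W(\mathbf x^{k+1}-\mathbf x^k)\rangle .$$
This is at least $(V^{k+1}-V^k)/2$, by convexity of the two quadratic forms. ∎

## 3. H-CADMM WITH REFRESHED MULTIPLIERS

### 3.1. Problem formulation

Given local estimates $\mathbf s$ of the solution, the natural multiplier is $\mathbf a(\bar s)$. No agent knows $\bar s$ or $\nabla\bar f$, so we recover this multiplier from comparisons inside hyperedges.

FC $j$ broadcasts $z_j=z_j(\mathbf s)$, collects its members' gradients at $z_j$, and returns their weighted average. After these two rounds, agent $i$ knows
$$b_i(\mathbf s)=\sum_jw_{ij}\Big(\frac1{E_{jj}}\sum_lw_{lj}\nabla f_l(z_j)-\nabla f_i(z_j)\Big). \tag{4}$$
The stack $\mathbf b(\mathbf s)$ has zero mean. We measure disagreement by the seminorm
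$$[\mathbf s]=\frac{\hat\beta}{\beta\sqrt\gamma}\|\mathbf s\|_{\boldsymbol\Lambda}\ \ge\ \frac{\hat\beta}{\beta}\|\mathbf s_\perp\|\ \ge\ \|\mathbf s_\perp\| .$$

**Lemma 2.** *For every $\mathbf s$, $\ \|\boldsymbol\Lambda^\dagger\mathbf b(\mathbf s)-\mathbf a(\bar s)\|\le2\beta[\mathbf s]$.*

*Proof.* For fixed $j$, the terms in (4) sum to zero over $i$. In $\langle\mathbf b(\mathbf s),\mathbf u\rangle$ we may therefore replace $u_i$ by $u_i-z_j(\mathbf u)$. We may then replace the average gradient at FC $j$ by any vector depending only on $j$. Choosing $\nabla\bar f(z_j)$ gives
$$\langle\mathbf b(\mathbf s),\mathbf u\rangle=\frac1N\sum_{i,j}w_{ij}\,a_i(z_j(\mathbf s))\cdot(u_i-z_j(\mathbf u)).$$
Let $\tilde a_i=a_i(s_i)$. By (1), Assumption 3 and Cauchy–Schwarz,
$$|\langle\mathbf b(\mathbf s)-\boldsymbol\Lambda\tilde{\mathbf a},\mathbf u\rangle|\le\hat\beta\|\mathbf s\|_{\boldsymbol\Lambda}\|\mathbf u\|_{\boldsymbol\Lambda}.$$
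For $\mathbf u=\boldsymbol\Lambda^\dagger\mathbf b(\mathbf s)-\tilde{\mathbf a}_\perp$, the left side is $\|\mathbf u\|^2_{\boldsymbol\Lambda}$. Thus $\|\mathbf u\|\le\|\mathbf u\|_{\boldsymbol\Lambda}/\sqrt\gamma\le\beta[\mathbf s]$. Since $\mathbf a(\bar s)$ has zero mean, we also have
$$\|\tilde{\mathbf a}_\perp-\mathbf a(\bar s)\|\le\|\tilde{\mathbf a}-\mathbf a(\bar s)\|\le\hat\beta\|\mathbf s_\perp\|\le\beta[\mathbf s].$$
Adding the two bounds proves the claim. ∎

Two tasks remain: making $[\mathbf s]$ small, and applying $\boldsymbol\Lambda^\dagger$ approximately. H-CADMM with zero costs does both. Fix
$$\rho=\tfrac1{100},\qquad K=\lceil100/\sqrt\gamma\,\rceil,\qquad \nu=1+\lceil\log_{100}(\hat\beta/\beta)\rceil .$$
For zero-mean $\mathbf b$, start from $\mathbf p^0=\mathbf p$ and $\mathbf q^0=\mathbf 0$, and iterate
$$\mathbf p^{t+1}=\mathbf W\mathbf p^t-\mathbf q^t+\mathbf b,\qquad \mathbf q^{t+1}=\mathbf q^t+\boldsymbol\Lambda\mathbf p^{t+1}-\mathbf b .$$
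Let $\mathcal S(\mathbf p,\mathbf b)=\frac1K\sum_{t=1}^K\mathbf p^t$. We use it in two operations.

- **Mixing.** $\mathcal M(\mathbf p)$ is the result of applying $\mathcal S(\cdot,\mathbf 0)$ to $\mathbf p$ a total of $\nu$ times. It takes $\nu K$ rounds.
- **Refreshing.** $\mathcal R(\boldsymbol\alpha,\mathbf s)=\mathcal S(\boldsymbol\alpha,\mathbf b(\mathbf s))$. It takes $K+2$ rounds.

**Lemma 3.** *Mixing preserves the mean, and*
$$[\mathcal M(\mathbf p)]\le\rho\|\mathbf p_\perp\|. \tag{5}$$
*If $\boldsymbol\alpha$ has zero mean, so does $\mathcal R(\boldsymbol\alpha,\mathbf s)$, and*
$$\|\mathcal R(\boldsymbol\alpha,\mathbf s)-\mathbf a(\bar s)\|\le\rho\|\boldsymbol\alpha-\mathbf a(\bar s)\|+3\beta[\mathbf s]. \tag{6}$$

*Proof.* Put $\mathbf p^\circ=\bar p+\boldsymbol\Lambda^\dagger\mathbf b$. The pair $(\mathbf p^t-\mathbf p^\circ,\mathbf q^t)$ follows (2) with $\varphi=0$ and $c=1$, and both components have zero mean. Lemma 1 with $x^\circ=0$ and $\boldsymbol\alpha^\circ=\mathbf 0$ gives $\|\mathbf q^K\|_{\boldsymbol\Lambda^\dagger}\le\|\mathbf p-\mathbf p^\circ\|$.

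Summing the updates gives $\mathbf q^K=K\boldsymbol\Lambda(\mathcal S(\mathbf p,\mathbf b)-\mathbf p^\circ)$. Therefore
$$\|\mathcal S(\mathbf p,\mathbf b)-\mathbf p^\circ\|\le\gamma^{-1/2}\|\mathcal S(\mathbf p,\mathbf b)-\mathbf p^\circ\|_{\boldsymbol\Lambda}\le\rho\|\mathbf p-\mathbf p^\circ\| .$$
Applying this $\nu$ times with $\mathbf b=\mathbf 0$ proves (5), because $\rho^{\nu-1}\hat\beta\le\beta$. Applying it with $\mathbf b=\mathbf b(\mathbf s)$ and using Lemma 2 twice proves (6), because $2(1+\rho)\le3$. ∎

### 3.2. Algorithms

**Algorithm 1: Restarted H-CADMM**

Set $c=\beta/\sqrt\gamma$ and $T=\lceil20\beta/(\sigma\sqrt\gamma)\rceil$. Start from any $\mathbf x$ and any zero-mean $\boldsymbol\alpha$. Repeat the following epoch.

1. Run $T$ iterations of (2) from $(\mathbf x^0,\boldsymbol\alpha^0)=(\mathbf x,\boldsymbol\alpha)$, and let $\mathbf p=\frac1T\sum_{t=1}^T\mathbf x^t$.
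2. Set $\mathbf x^+=\mathcal M(\mathbf p)$ and $\boldsymbol\alpha^+=\mathcal R(\boldsymbol\alpha,\mathbf x^+)$.
3. Continue from $(\mathbf x^+,\boldsymbol\alpha^+)$.

Momentum creates a difficulty. Warm-starting from the previous multiplier leaves an error proportional to the *velocity* of the iterates, which is too large for our analysis to absorb. We therefore keep a queue of multipliers for the next $J$ predicted iterates. Each is refreshed repeatedly before use, and between refreshes its target moves only in proportion to the *change* in velocity.

**Algorithm 2: Accelerated variant with look-ahead multipliers**

Set
$$c=4\beta,\qquad \delta=\tfrac14\sqrt{\sigma/\beta},\qquad \theta=\frac1{1+2\delta},\qquad J=2+\lceil\tfrac14\log_2(\beta/\sigma)\rceil .$$
Start from $\mathbf x^0=\mathbf x^{-1}=x_0\in\operatorname{dom}r$ and $\boldsymbol\alpha^{0,1}=\dots=\boldsymbol\alpha^{0,J}=\mathbf 0$. For $k\ge0$:

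1. Set $\mathbf y^k=\mathbf x^k+\theta(\mathbf x^k-\mathbf x^{k-1})$.
2. Compute $\mathbf p^{k+1}=(\partial\varphi+c\mathbf I)^{-1}(c\mathbf y^k-\boldsymbol\alpha^{k,1})$.
3. Set $\mathbf x^{k+1}=\mathcal M(\mathbf p^{k+1})$.
4. Extend the queue by $\boldsymbol\alpha^{k,J+1}=\boldsymbol\alpha^{k,J}$.
5. For $m=1,\dots,J$ in parallel, set $\boldsymbol\alpha^{k+1,m}=\mathcal R\big(\boldsymbol\alpha^{k,m+1},\ \mathbf x^{k+1}+m(\mathbf x^{k+1}-\mathbf x^k)\big)$.

An iteration takes $(\nu+1)K+2$ rounds, with at most $J$ vectors per message. The *short-queue version* uses $J=2$ and replaces step 4 by $\boldsymbol\alpha^{k,3}=2\boldsymbol\alpha^{k,2}-\boldsymbol\alpha^{k,1}$.

### 3.3. Connections to existing methods

**H-CADMM.** Algorithm 1 runs (2) unchanged within each epoch. Averaging ADMM iterates [15] and restarting from the average [16] are established techniques. Algorithm 2 retains the local subproblem of (2), and uses its multiplier ascent only inside $\mathcal S$.

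**DANE.** With one global FC, $\mathbf b(\mathbf s)=\mathbf a(\bar s)$, which is the gradient correction of DANE [9]. Evaluating gradients at neighbors' points also appears in [17], for a different purpose.

**Accelerated proximal methods.** The mean iterate of Algorithm 2 follows an inexact accelerated proximal point method in the sense of [18, 19]. Treating disagreement as a second-order oracle error follows [20]. The new ingredients are Lemma 2 and the look-ahead queue.

## 4. LINEAR CONVERGENCE RATE

**Theorem 1.** *Under Assumptions 1–3, every epoch of Algorithm 1 satisfies $U^+\le U/3$, where*
$$U=\|\mathbf x-x^\star\|^2+\beta^{-2}\|\boldsymbol\alpha-\boldsymbol\alpha^\star\|^2$$
*and $U^+$ is the same quantity at $(\mathbf x^+,\boldsymbol\alpha^+)$.*

*Proof.* The function $\Gamma(\mathbf u)=\varphi(\mathbf u)-F^\star+\langle\boldsymbol\alpha^\star,\mathbf u\rangle$ is convex. It is nonnegative because $-\boldsymbol\alpha^\star\in\partial\varphi(x^\star)$. Lemma 1 at $(x^\star,\boldsymbol\alpha^\star)$ and the subgradient inequality give
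$$V^{t+1}+2\Gamma(\mathbf x^{t+1})\le V^t .$$
The choice of $c$ gives $V^0\le cU$. Hence $\Gamma(\mathbf p)\le cU/(2T)\le\sigma U/40$.

Next, $cT\boldsymbol\Lambda\mathbf p=\boldsymbol\alpha^T-\boldsymbol\alpha^0$ and $V^T\le V^0$, so
$$\|\mathbf p_\perp\|\le\frac{\|\mathbf p\|_{\boldsymbol\Lambda}}{\sqrt\gamma}\le\frac{2\sqrt{cV^0}}{cT\sqrt\gamma}\le\frac{\sigma\sqrt U}{10\beta}.$$
Let $d=|\bar p-x^\star|$. Strong convexity of $F$, inequality (3) and Assumption 3 give
$$\frac\sigma2d^2\le\Gamma(\mathbf p)+\langle\mathbf a(\bar p)-\boldsymbol\alpha^\star,\mathbf p_\perp\rangle\le\frac{\sigma U}{40}+\frac{\sigma d\sqrt U}{10}.$$
Thus $d\le0.35\sqrt U$. By (5), $[\mathbf x^+]\le0.001\sqrt U$, so $\|\mathbf x^+-x^\star\|\le0.36\sqrt U$. By (6),
$$\beta^{-1}\|\boldsymbol\alpha^+-\boldsymbol\alpha^\star\|\le\rho(\sqrt U+d)+3[\mathbf x^+]+d\le0.37\sqrt U .$$
Since $0.36^2+0.37^2<1/3$, the claim follows. ∎

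For Algorithm 2, put $v^k=\bar x^k-\bar x^{k-1}$, $\zeta^k=\bar x^k+v^k/\delta$ and $\eta=c\theta\delta^2=\theta\sigma/4$. Define the network errors
$$e_m^k=\beta^{-1}\|\boldsymbol\alpha^{k,m}-\mathbf a(\bar x^k+mv^k)\|,\qquad e^k=\sum_{m=1}^J2^{1-m}e_m^k,\qquad h^k=\tfrac14e^k+12[\mathbf x^k]+[\mathbf x^{k-1}],$$
and the potentials
$$\Phi^k=F(\bar x^k)-F^\star+\tfrac\eta2|\zeta^k-x^\star|^2,\qquad \Psi^k=\Phi^k+2c(h^k)^2 .$$

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 satisfies, for every $k\ge0$,*
$$\Psi^{k+1}\le\frac{\Psi^k}{1+\delta},\qquad \delta=\frac14\sqrt{\frac\sigma\beta}. \tag{7}$$
*The iterates converge R-linearly, since*
$$\|\mathbf x^k-x^\star\|^2\le\frac2\sigma\Psi^k,\qquad \Psi^0\le2\Big(F(x_0)-F^\star+\frac{\|\mathbf a(x_0)\|^2}\beta\Big). \tag{8}$$
*The same holds for the short-queue version if every $a_i$ is affine. If the $a_i$ are only continuously differentiable near $x^\star$, the short-queue version satisfies (7) once $\Psi^k$ is below a positive threshold that depends on the costs.*

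*Proof.* Fix $k$. We omit this index and write $+$ for $k+1$. Also write $\mathbf p=\mathbf p^{k+1}$, so that $\bar p=\bar x^+\in\operatorname{dom}r$. All multipliers have zero mean, $\delta\le1/4$, and $\theta\ge2/3$. Define $\Delta\ge0$ by
$$\Delta^2=|v^+-v+\delta v^+|^2+\delta|v^+|^2 .$$
Cauchy–Schwarz and the triangle inequality give
$$|v^+-v|\le\sqrt{1+\delta}\,\Delta\le1.2\Delta,\qquad \sqrt\delta\,|v|\le2\Delta. \tag{9}$$

*Step 1: the local updates give an approximate subgradient of $F$.* The vector $\mathbf g=c(\mathbf y-\mathbf p)-\boldsymbol\alpha^{k,1}$ belongs to $\partial\varphi(\mathbf p)$. Hence $F(u)\ge\varphi(\mathbf p)+\langle\mathbf g,u-\mathbf p\rangle$ for all $u\in\mathcal X$. Combining this with (3),
$$F(u)\ge F(\bar x^+)+\bar g\cdot(u-\bar x^+)-\xi,\qquad \xi=\langle\mathbf g+\mathbf a(\bar x^+),\mathbf p_\perp\rangle. \tag{10}$$
Taking $u=\bar x^+$ shows that $\xi\ge0$. Let
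$$Z=\|\mathbf y_\perp\|+c^{-1}\|\boldsymbol\alpha^{k,1}-\mathbf a(\bar x^+)\| .$$
The definition of $\mathbf g$ gives $\xi\le cZ\|\mathbf p_\perp\|-c\|\mathbf p_\perp\|^2$. Therefore $\|\mathbf p_\perp\|\le Z$ and $\xi\le cZ^2/4$.

We have $\|\mathbf y_\perp\|\le2[\mathbf x^k]+[\mathbf x^{k-1}]$. Since $\bar x^+-(\bar x+v)=v^+-v$, the second term of $Z$ is at most $(e_1+|v^+-v|)/4$. Thus $Z\le h+0.3\Delta$. Together with (5), this yields
$$[\mathbf x^+]\le\rho(h+0.3\Delta),\qquad \xi\le\tfrac c2(h^2+0.09\Delta^2). \tag{11}$$

*Step 2: progress of the mean.* Apply (10) at $u=\bar x$. Apply it also at the midpoint of $\bar x^+$ and $x^\star$, and bound $F$ there by strong convexity. This gives
$$F(\bar x^+)-F(\bar x)\le\bar g\cdot v^++\xi,$$
$$F(\bar x^+)-F^\star\le\bar g\cdot(\bar x^+-x^\star)-\tfrac\sigma4|\bar x^+-x^\star|^2+2\xi .$$
Add $\delta$ times the second inequality to the first, and use $\eta\le\sigma/2$:
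$$(1+\delta)(F(\bar x^+)-F^\star)\le F(\bar x)-F^\star+\delta\bar g\cdot(\zeta^+-x^\star)-\tfrac{\delta\eta}2|\bar x^+-x^\star|^2+\frac\xi\theta. \tag{12}$$
Since $\bar g=c(\theta v-v^+)$, we have
$$\delta\bar g=-\eta\big((\zeta^+-\zeta)+\delta(\zeta^+-\bar x^+)\big).$$
Expanding the two resulting inner products,
$$\begin{aligned}\delta\bar g\cdot(\zeta^+-x^\star)={}&-\tfrac\eta2\big(|\zeta^+-x^\star|^2-|\zeta-x^\star|^2+|\zeta^+-\zeta|^2\big)\\&-\tfrac{\delta\eta}2\big(|\zeta^+-x^\star|^2-|\bar x^+-x^\star|^2+|\zeta^+-\bar x^+|^2\big).\end{aligned}$$
Moreover, $\eta(|\zeta^+-\zeta|^2+\delta|\zeta^+-\bar x^+|^2)=c\theta\Delta^2$. Substituting in (12), and using (11) and $\theta\ge2/3$,
$$(1+\delta)\Phi^+\le\Phi-\frac{c\theta}2\Delta^2+\frac\xi\theta\le\Phi-\frac c4\Delta^2+\frac{3c}4h^2. \tag{13}$$

*Step 3: errors in the queue.* The new target point of position $m$ is $\bar x^++mv^+=\bar x+(m+1)v^+$. The old target point of position $m+1$ was $\bar x+(m+1)v$. By (6) and Assumption 3, for $1\le m\le J$,
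$$e_m^+\le\rho e_{m+1}+\rho(m+1)|v^+-v|+3(m+1)[\mathbf x^+]+3m[\mathbf x]. \tag{14}$$
Step 4 of the algorithm gives $e_{J+1}\le e_J+|v|$, and the choice of $J$ gives $2^{1-J}\le\sqrt\delta$. In particular,
$$2^{1-J}e_{J+1}\le2e+\sqrt\delta\,|v|. \tag{15}$$
By (9) and (15), $\sum_{m=1}^J2^{1-m}e_{m+1}\le4e+2\Delta$. Now sum (14) with weights $2^{1-m}$, using $\sum_{m\ge1}m2^{1-m}=4$ and $\sum_{m\ge1}(m+1)2^{1-m}=6$:
$$e^+\le4\rho e+10\rho\Delta+18[\mathbf x^+]+12[\mathbf x].$$
Consequently, by (11),
$$\begin{aligned}h^+&\le\rho e+4[\mathbf x]+2.5\rho\Delta+16.5[\mathbf x^+]\\&\le\tfrac13h+2.5\rho\Delta+16.5\rho(h+0.3\Delta)\ \le\ \tfrac12h+\tfrac1{10}\Delta .\end{aligned}$$

*Step 4: contraction.* The last bound gives $(h^+)^2\le h^2/2+\Delta^2/50$. Hence
$$(1+\delta)\,2c(h^+)^2\le\tfrac{5c}4h^2+\tfrac c{20}\Delta^2 .$$
Adding this to (13) proves (7).

The first part of (8) follows from $|\bar x^k-x^\star|^2\le2\Phi^k/\sigma$, $\|\mathbf x^k_\perp\|\le h^k$ and $c\ge\sigma$. The second follows from $\zeta^0=x_0$, $\eta\le\sigma$ and $h^0\le\|\mathbf a(x_0)\|/(2\beta)$.

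*Step 5: the short queue.* The value of $J$ and the rule extending the queue were used only to obtain (15). For the short queue,
$$e_3\le2e_2+e_1+\beta^{-1}\|\mathbf a(\bar x+3v)-2\mathbf a(\bar x+2v)+\mathbf a(\bar x+v)\| .$$
Thus (15) holds whenever this second difference has norm at most $2\beta\sqrt\delta\,|v|$. If $\mathbf a$ is affine, the second difference vanishes.

Otherwise, take a ball around $x^\star$ on which the derivative of $\mathbf a$ is within $\beta\sqrt\delta$ of its value at $x^\star$. The required bound holds when the three points lie in this ball. They do so when $\Psi$ is small enough, because $|\bar x-x^\star|$ and $|v|=\delta|\zeta-\bar x|$ are at most constant multiples of $\sqrt\Psi$. By (7), $\Psi$ then remains that small. ∎

## 5. FAST DECENTRALIZED LEARNING

Counting rounds gives the following bounds. Dependence on the initial error, as specified by $U$ and (8), is absorbed in $\log\frac1\epsilon$.

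**Corollary 1.** *Under Assumptions 1–3, Algorithms 1 and 2 reach $\|\mathbf x-x^\star\|^2\le\epsilon$ within, respectively,*
$$O\Big(\frac{\beta/\sigma+\nu}{\sqrt\gamma}\log\frac1\epsilon\Big)\qquad\text{and}\qquad O\Big(\nu\sqrt{\frac\beta{\sigma\gamma}}\,\log\frac1\epsilon\Big)$$
*rounds. The implied constants are absolute, and $\nu=1$ when $\beta=\hat\beta$.*

On a line graph with $\beta=\hat\beta$, the second bound is $O(N\sqrt{\beta/\sigma}\log\frac1\epsilon)$. The bound of [2] is $O(N^2\sqrt{L/\sigma}\log\frac1\epsilon)$.

If each message may hold only one vector, the $J$ refreshes can run in sequence. The factor $\nu$ in the second bound then becomes $\nu+J=O(1+\log(\hat\beta/\sigma))$, which is still independent of $L$.

Discarding queue positions beyond the second does not increase $\Psi$. For twice continuously differentiable $f_i$, one can therefore switch to the short queue after a number of iterations that depends on the instance but not on $\epsilon$.

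### 5.1. Limits of the original iteration

**Proposition 1.** *Take any connected hypergraph with arbitrary positive link weights, and let $\bar d=\operatorname{tr}(\mathbf D)/N$. Let $r=0$, and let every $f_i$ be a quadratic on $\mathbb R^2$ with Hessian $\operatorname{diag}(\sigma,L)$, where $L\ge\sigma$. Define $V^k$ at $(x^\star,\boldsymbol\alpha^\star)$. For every $c>0$, some initialization of (2) has $V^k\ge V^0/4>0$ for all*
$$k\le\frac12\max\Big\{\frac{c\bar d}\sigma,\frac L{c\gamma}\Big\},\qquad\text{and hence for all }\ k\le\frac12\sqrt{\frac{\bar dL}{\sigma\gamma}} .$$

*Proof.* The coordinates decouple. Start one coordinate at its optimum, and let $\mathbf x^k,\boldsymbol\alpha^k$ denote the errors in the other, whose curvature is $q$. Lemma 1 gives $2q\sum_{t=1}^k\|\mathbf x^t\|^2\le V^0$. Thus $\mathbf s=\sum_{t=1}^k\mathbf x^t$ satisfies $\|\mathbf s\|\le\sqrt{kV^0/(2q)}$.

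For $q=\sigma$, take $\mathbf x^0=\mathbf 1$ and $\boldsymbol\alpha^0=\mathbf 0$, so $V^0=c\bar d$. Summing the primal updates over agents and iterations, and using $\mathbf D\mathbf 1=\mathbf W\mathbf 1$, gives
$$c\langle\mathbf 1,\mathbf W\mathbf x^k\rangle=V^0-\sigma\langle\mathbf 1,\mathbf s\rangle .$$
The left side is at most $\sqrt{V^0V^k}$. Hence $\sqrt{V^k/V^0}\ge1-\sqrt{k\sigma/(2c\bar d)}$.

For $q=L$, take $\mathbf x^0=\mathbf 0$ and let $\boldsymbol\alpha^0=\mathbf u$ be a unit eigenvector of $\boldsymbol\Lambda$ for $\gamma$. Then $V^0=1/(c\gamma)$, and
$$\sqrt{V^k/V^0}\ge\langle\mathbf u,\boldsymbol\alpha^k\rangle=1+c\gamma\langle\mathbf u,\mathbf s\rangle\ge1-\sqrt{kc\gamma/(2L)} .$$
Choose the initialization corresponding to the larger term in the maximum. ∎

These costs satisfy Assumption 3 with $\beta=\hat\beta=\sigma$. Both of our algorithms therefore need only $O(\gamma^{-1/2}\log\frac1\epsilon)$ rounds, however large $L$ is.

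Proposition 1 also explains why we compare with the constant in [2]. On a line graph with unit weights, $NV^k$ is the squared $\mathbf G$-norm error of [1], and $\gamma=1-\cos(\pi/N)$. For $\sigma=L=c=1$, the value of $\delta$ allowed by [1, Theorem 1] stays bounded away from zero as $N$ grows. Yet reducing $V^k$ by a factor of four can take $\Omega(N^2)$ iterations. That printed constant therefore cannot hold in general.

### 5.2. Optimality of the round count

The following bound is essentially that of [6, 10, 13]. We include the argument to confirm that it covers our operations.

Call a method a *span method* if all stored vectors start at zero, agents and FCs form linear combinations of the vectors they have, and agent $i$ may also apply $\nabla f_i$ or $(\nabla f_i+cI)^{-1}$ for any $c>0$. Messages may contain any number of vectors. For $r=0$, both algorithms started at zero are span methods.

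**Proposition 2.** *Consider a line graph with $N=3m$ agents and reciprocal-degree weights. For any $\beta=\hat\beta\ge\sigma$, there are quadratic costs on $\ell^2$ satisfying Assumptions 2–3, with $r=0$ and $x^\star\ne0$, such that every span method has, after $t$ rounds,*
$$\|\mathbf x-x^\star\|^2\ge|x^\star|^2\exp\Big(-\sqrt{24\sigma/\beta}\,\big(1+3t\sqrt\gamma\big)\Big).$$

*Proof.* Write $x_{(l)}$ for coordinate $l\ge1$, and put $x_{(0)}=1$. Give every agent the cost $\frac\sigma2|x|^2$. Add $\frac\beta4\sum_l(x_{(l)}-x_{(l+1)})^2$, summed over even $l\ge0$ in the left third of the line and over odd $l$ in the right third. The added Hessians lie between $0$ and $\beta I$, so Assumption 3 holds.

The minimizer is $x^\star_{(l)}=\exp(-\omega l)$, where $2\cosh\omega-2=6\sigma/\beta$. In particular, $\omega\le\sqrt{6\sigma/\beta}$.

Successive coordinates first become nonzero alternately in the two outer thirds, and passing between them takes at least $m$ rounds. After $t$ rounds, all coordinates beyond $1+t/m$ are therefore zero. The squared error is then at least $\exp(-2\omega(1+t/m))|x^\star|^2$.

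Finally, all weights are at least $1/2$, so (1) gives $\gamma\ge\sin^2(\pi/(2N))\ge N^{-2}$. Hence $1/m\le3\sqrt\gamma$. ∎

Thus, for $\beta=\hat\beta$, the rate per round of Algorithm 2 is optimal among span methods up to an absolute constant, in the worst case over networks. We do not claim optimality on each individual network.

## 6. CONCLUSION

Fusion centers give their members a common point at which to compare gradients. Using these comparisons to refresh the multipliers extends the linear convergence theorem for H-CADMM to convex costs with a strongly convex average and Lipschitz gradient differences. With momentum and look-ahead, the round count matches the worst-case lower bound under uniform similarity. Whether messages with a constant number of vectors can attain this count globally for general costs remains open.
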